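# A NECESSARY AND SUFFICIENT CONDITION FOR ASYMPTOTIC NORMALITY OF LOCAL POLYNOMIAL REGRESSION WITH STRONGLY MIXING ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words:* local polynomial fitting; strong mixing; central limit theorem; Tauberian theorem.

## ABSTRACT

We study local polynomial estimation at an interior point of a regular fixed design. The errors are strictly stationary and strongly mixing, with finite positive variance. No mixing rate, higher moment or summability of covariances is assumed. We show that such errors are the $d$th difference, for a finite $d\ge0$, of a strongly mixing sequence whose partial sums have unbounded variance. Suppose that the kernel and the design density are smooth enough in relation to $d$, and that the bandwidths satisfy $h_n\to0$, $nh_n\to\infty$ and $h_{n+1}=O(h_n)$. Then the estimator, standardized by its mean and standard deviation, is asymptotically normal if and only if those partial sums are. Normality of one component at one point forces joint normality, and it forces the variance of the regression estimator to be $(nh_n)^{-2d-1}$ times a slowly varying factor. Under a bias condition we also obtain a studentized version, which allows data-driven bandwidths when the $d$th derivative of the kernel is Lipschitz.

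## 1. INTRODUCTION

Many sufficient conditions are known for the asymptotic normality of linear smoothers with fixed design and dependent errors. Roussas et al. (1992) treated strongly mixing errors. Central limit theorems for weighted sums and triangular arrays of mixing variables were given by Peligrad and Utev (1997) and by Rio (1997), the latter under quantile conditions of the type introduced by Doukhan et al. (1994). Linear processes were studied by Tran et al. (1996), Robinson (1997) and Beran and Feng (2002), and the last two papers include long memory and antipersistence. Wu and Zhao (2007) used strong approximations, and Heinrichs (2026) considered localized partial sums of nonstationary series.

Our starting point is the work of Francisco-Fernández and Vilar-Fernández (2001), and we use their model,

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n. \tag{1}$$

The design points $x_t=x_{t,n}$ are determined by a positive continuous density $f$ on $[0,1]$ through

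$$\int_0^{x_t}f(y)\,dy=\frac{t-1}{n-1}. \tag{2}$$

Their Theorem 2 gives the joint asymptotic normality of the local polynomial estimators of $m$ and its derivatives. It requires $\sum_k k|Cov(\varepsilon_0,\varepsilon_k)|<\infty$, a moment of order $2+\delta$, the mixing rate $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$, and a further condition linking that rate to the bandwidth. Its limit is degenerate when the long-run variance vanishes.

Here these four conditions are replaced by one which, for sufficiently smooth kernels and designs, is necessary as well as sufficient. The degenerate case is included, with its correct normalization. The closest earlier result is the criterion of Denker (1986) and Mori and Yoshihara (1986) for unweighted partial sums.

Passing from partial sums to smooth weights is a fairly routine approximation. The main contribution is the converse. A smooth kernel suppresses most of the spectrum of the errors, the weights of a derivative estimator also annihilate polynomials, and the order of the variance is not known in advance. We know of no earlier converse for kernel smoothers, nor of the resulting list of possible rates. The characterization concerns normalization by the standard deviation; other norming sequences are not studied.

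Section 2 contains the main results. Section 3 treats data-driven bandwidths and studentization. Section 4 gives examples, one of which shows that the number of derivatives required of the kernel cannot be lowered. The proofs are in Section 5.

## 2. THE ESTIMATOR AND ITS ASYMPTOTIC PROPERTIES

### 2.1. The estimator.

Fix $x\in(0,1)$, a degree $p\ge0$ and a kernel $K$ vanishing outside $[-1,1]$. For a bandwidth $h=h_n$, put

$$N=N_n=nh_nf(x),\qquad z_t=\frac{x_t-x}{h},\qquad \vec K(y)=(1,y,\dots,y^p)^\top K(y),$$

and $H_h=\mathrm{diag}(1,h,\dots,h^p)$. Let $\beta(x)$ have components $m^{(j)}(x)/j!$, $0\le j\le p$. Its local polynomial estimator $\hat\beta_h(x)$ is defined by the weighted least squares equations

$$H_h\hat\beta_h(x)=S_n^{-1}\frac1N\sum_{t=1}^n\vec K(z_t)Y_t,\qquad S_n=\Big(\frac1N\sum_{t=1}^n z_t^{i+j}K(z_t)\Big)_{0\le i,j\le p}, \tag{3}$$

and $\hat m_h^{(j)}=j!\hat\beta_{h,j}$. We write $\mu_j=\int y^jK(y)dy$, $S=(\mu_{i+j})_{0\le i,j\le p}$ and $\vec\mu=(\mu_{p+1},\dots,\mu_{2p+1})^\top$.

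### 2.2. The order of the errors and the Mean Squared Error.

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\varepsilon_t,t\le0)$ and $B\in\sigma(\varepsilon_t,t\ge k)$. The basic assumptions are the following.

**A.1.** The sequence $\{\varepsilon_t,t\in\mathbb Z\}$ is strictly stationary, $E\varepsilon_0=0$, $0<E\varepsilon_0^2<\infty$ and $\alpha(k)\to0$.

**A.2.** $h_n\to0$, $nh_n\to\infty$ and $\sup_nh_{n+1}/h_n<\infty$.

The last requirement holds for every decreasing sequence of bandwidths. Let $F_\varepsilon$ be the spectral measure of the errors on $[-\pi,\pi]$, and let $\Delta\xi_t=\xi_t-\xi_{t-1}$.

**PROPOSITION 1.** Under A1, there is a largest integer $d\ge0$ such that $\int\lambda^{-2d}dF_\varepsilon(\lambda)<\infty$. Moreover,

$$\varepsilon_t=\Delta^d\eta_t, \tag{4}$$

where $\{\eta_t\}$ satisfies A1, its spectral measure $F$ satisfies $\int\lambda^{-2}dF(\lambda)=\infty$, and $Var(\eta_1+\dots+\eta_n)\to\infty$.

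We call $d$ the *order* of the errors. In the usual case $d=0$ and $\eta=\varepsilon$. For Gaussian errors, the finiteness of $d$ also follows from the description of mixing spectral densities by Helson and Sarason (1967). Put

$$T_n=\eta_1+\dots+\eta_n,\qquad\sigma_n^2=ET_n^2,\qquad L(y)=\sigma_{\lfloor y\rfloor}^2/\lfloor y\rfloor.$$

Let $\mathcal V_0$ be the class of compactly supported functions of bounded variation on $\mathbb R$. For $k\ge1$, let $\mathcal V_k$ be the class of compactly supported absolutely continuous functions whose derivative has a version in $\mathcal V_{k-1}$.

**A.3.** $K\in\mathcal V_d$, $S$ is nonsingular and $f$ is of class $C^d$.

The rate and the limiting covariance matrix will be

$$v_n^2=\frac{L(N_n)}{N_n^{2d+1}},\qquad \Sigma_d=S^{-1}\Big(\int\vec K^{(d)}(y)\vec K^{(d)}(y)^\top dy\Big)S^{-1}. \tag{5}$$

**PROPOSITION 2.** Under A1–A3, $\Sigma_d$ is positive definite. If $m$ is of class $C^{p+1}$ near $x$, then

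$$H_h\big(E\hat\beta_h(x)-\beta(x)\big)=h^{p+1}B(x)+o(h^{p+1}),\qquad B(x)=\frac{m^{(p+1)}(x)}{(p+1)!}S^{-1}\vec\mu. \tag{6}$$

If $L$ is slowly varying, then

$$v_n^{-2}\,Var\big(H_h\hat\beta_h(x)\big)\longrightarrow\Sigma_d. \tag{7}$$

### 2.3. Asymptotic normality.

We call $K$ *piecewise $C^k$* if there are knots $-1=y_1<\dots<y_I=1$ such that $K$ extends from each $(y_i,y_{i+1})$ to a $C^k$ function on the closed interval, and $K$ is left or right continuous at each knot. The next assumption is used only for the converse.

**A.4.** At least one of the following holds:

(i) $K$ is piecewise $C^{d+2}$ and $f$ is of class $C^{d+1}$;

(ii) for some $\gamma>0$, $\sigma_n\ge n^\gamma$ for infinitely many $n$.

For $\vec a\in\mathbb R^{p+1}$, let $U_n(\vec a)=\vec a^\top H_h(\hat\beta_h(x)-E\hat\beta_h(x))$. Statements that divide by its variance include the requirement that this variance be positive for large $n$.

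**THEOREM 1.** Under A1–A4, the following statements are equivalent.

(a) For some $\vec a\ne0$, $U_n(\vec a)/\sqrt{Var\,U_n(\vec a)}\xrightarrow{\mathcal L}N(0,1)$.

(b) For some $\vec a\ne0$, the variables $U_n(\vec a)^2/Var\,U_n(\vec a)$ are uniformly integrable.

(c) $T_n/\sigma_n\xrightarrow{\mathcal L}N(0,1)$.

(d) $L$ is slowly varying and

$$v_n^{-1}H_h\big(\hat\beta_h(x)-E\hat\beta_h(x)\big)\xrightarrow{\mathcal L}N_{p+1}(0,\Sigma_d). \tag{8}$$

The implications (c) $\Rightarrow$ (d) $\Rightarrow$ (a) $\Rightarrow$ (b) do not need A4.

If $K$ and $f$ are infinitely differentiable and $S$ is nonsingular, Proposition 1 shows that A3 and A4 always hold. The theorem then covers every error sequence satisfying A1. For a piecewise polynomial kernel and a smooth design density, A4 holds automatically.

Statement (c) does not involve $x$, $p$, $K$, $f$ or $h_n$. Normality of a single estimator therefore implies (8) for every choice of these that satisfies A2 and A3. Theorem 1 and (7) also determine the possible rates.

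**COROLLARY 1.** Under A1–A4, suppose that one of the standardized estimators $\hat m_h^{(j)}(x)$ converges in law to $N(0,1)$. Then $L$ is slowly varying and, for every $j=0,\dots,p$,

$$Var\,\hat m_h^{(j)}(x)\sim\frac{(j!)^2(\Sigma_d)_{jj}\,L(nh_n)}{h_n^{2j}\,(nh_nf(x))^{2d+1}}. \tag{9}$$

Thus the exponent of $nh_n$ must be an odd integer. The fractional exponents obtained for linear processes by Robinson (1997) and Beran and Feng (2002) cannot occur in this setting.

**COROLLARY 2.** Assume A1 and A2, and let $n^{-1}Var(\varepsilon_1+\dots+\varepsilon_n)\to c(\varepsilon)\in(0,\infty)$. Let $K$ have bounded variation, $S$ be nonsingular, $m$ be of class $C^{p+1}$ near $x$, and $h_n=O(n^{-1/(2p+3)})$. Then

$$\sqrt{nh_n}\Big[H_h\big(\hat\beta_h(x)-\beta(x)\big)-h_n^{p+1}B(x)\Big]\xrightarrow{\mathcal L}N_{p+1}\Big(0,\frac{c(\varepsilon)}{f(x)}\Sigma_0\Big) \tag{10}$$

if and only if $n^{-1/2}(\varepsilon_1+\dots+\varepsilon_n)\xrightarrow{\mathcal L}N(0,c(\varepsilon))$.

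Indeed, $d=0$ here, because $d\ge1$ would make the variances of the partial sums of the errors bounded. Hence $L\to c(\varepsilon)$ and A4(ii) holds. By (6), statements (10) and (8) are equivalent.

Relation (10) is the conclusion of Theorem 2 of Francisco-Fernández and Vilar-Fernández (2001), and Corollary 2 says exactly when it holds for $c(\varepsilon)>0$. If their covariance condition holds with $c(\varepsilon)=0$, the partial sums of the errors have bounded variance, so $d\ge1$. Under A3 and (c), relation (8) then supplies a nondegenerate limit.

## 3. DATA-DRIVEN BANDWIDTHS AND STUDENTIZATION

In practice the bandwidth is computed from the sample, and neither $d$ nor $L$ is known. No further condition on the errors is needed to deal with these two difficulties.

**A.5.** The function $m$ is of class $C^{p+1}$ near $x$, and $h_n^{p+1}=O(v_n)$.

**A.6.** Either $\hat h=h_n$, or $K^{(d)}$ is Lipschitz on $\mathbb R$ and $\hat h$ is a random bandwidth with $\hat h/h_n\to1$ in probability.

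**THEOREM 2.** Assume A1–A3, A5, A6 and statement (c). Then the finite-dimensional distributions of

$$v_n^{-1}\Big[H_{\hat h}\big(\hat\beta_{\hat h}(x+u\hat h)-\beta(x+u\hat h)\big)-\hat h^{p+1}B(x)\Big],\qquad u\in\mathbb R, \tag{11}$$

converge to those of $S^{-1}\int\vec K^{(d)}(y-u)\,dW(y)$, where $W$ is a two-sided standard Brownian motion.

The variance can thus be assessed from neighboring windows, after the trend has been removed by differencing. Fix $j\le p$ and $J\ge1$. For $i=1,\dots,J$, put

$$R_i=\binom{2p+4}{p+2}^{-1/2}\sum_{l=0}^{p+2}(-1)^l\binom{p+2}{l}\,\hat m^{(j)}_{\hat h}\big(x+2(i(p+3)+l)\hat h\big).$$

**COROLLARY 3.** Under the assumptions of Theorem 2,

$$\frac{\hat m_{\hat h}^{(j)}(x)-m^{(j)}(x)-j!\,\hat h^{p+1-j}B_j(x)}{\big(J^{-1}\sum_{i=1}^JR_i^2\big)^{1/2}}\xrightarrow{\mathcal L}t_J, \tag{12}$$

where $t_J$ is Student's distribution with $J$ degrees of freedom. The bias term may be omitted if $h_n^{p+1}=o(v_n)$.

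The denominator does not involve $d$, $L$ or $f$. Using a fixed number of asymptotically independent estimates is the familiar idea of batch means; see also Ibragimov and Müller (2010). For linear processes, a studentization that adapts to the type of dependence was given by Robinson (1997).

## 4. EXAMPLES

### 4.1. Errors of order zero.

Let $Q$ be the upper quantile function of $|\varepsilon_0|$. By Doukhan et al. (1994), statement (c) holds if $\sum_k\int_0^{\alpha(k)}Q^2(u)du<\infty$ and $c(\varepsilon)>0$. This covers the moment and mixing assumptions recalled in the Introduction.

By Ibragimov (1975), (c) also holds for $\rho$-mixing errors with a moment of order $2+\delta$ and $Var(\varepsilon_1+\dots+\varepsilon_n)\to\infty$. The mixing may then be arbitrarily slow, and convergence of $L$ is not required.

In the other direction, Herrndorf (1983) constructed strictly stationary orthonormal sequences, with arbitrarily fast strong mixing, for which (c) fails. For these errors, (10) fails at every interior point, for every kernel and bandwidth sequence allowed in Corollary 2.

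### 4.2. Overdifferenced errors.

Let $\varepsilon_t=\eta_t-\eta_{t-1}$, where $\eta$ satisfies A1 and (c), and $L\to c(\eta)\in(0,\infty)$. Then $d=1$. Take the local linear estimator with the Epanechnikov kernel, $f\in C^1$, $m\in C^2$ and $h_n\asymp n^{-3/7}$. Relations (6) and (8) give

$$(nh_nf(x))^{3/2}\Big(\hat m_h(x)-m(x)-\frac{h_n^2m''(x)}{10}\Big)\xrightarrow{\mathcal L}N\Big(0,\frac32c(\eta)\Big).$$

### 4.3. The smoothness of the kernel.

For no $d\ge1$ can $\mathcal V_d$ be replaced by $\mathcal V_{d-1}$ in A3. Take $p=0$, $f\equiv1$ and a piecewise polynomial density $K\in\mathcal V_{d-1}$ such that $K^{(d-1)}$ has a jump. Let $\varepsilon=\Delta^d\eta$, where the $\eta_t$ are independent symmetric signs, so that (c) holds.

Summation by parts gives $\hat m_h(x)-E\hat m_h(x)=N^{-d}\sum_tc_t\eta_t$. Since $K^{(d-1)}$ has bounded variation, $\sum_t|c_t|$ is bounded. A bounded number of consecutive $c_t$ add up to plus or minus the jump, up to $o(1)$, so $\sum_tc_t^2$ is bounded away from zero. The standardized estimator is therefore uniformly bounded, and (a) fails.

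## 5. PROOFS

All $\sigma$-fields are completed, and $C$ denotes a constant that may change from line to line. We use standard facts on regular variation (Bingham et al. (1987)) and the following three results.

**R1** (Volkonskii and Rozanov (1959)). Let $X_1,\dots,X_k$ be complex variables bounded by one, depending on successive blocks of a strongly mixing sequence that are at distance at least $\ell$ from each other. Then $|E\prod X_i-\prod EX_i|\le16(k-1)\alpha(\ell)$.

**R2** (Denker (1986), Mori and Yoshihara (1986); for the last assertion, Ibragimov and Linnik (1971), Theorem 18.1.1). If $\eta$ satisfies A1 and $\sigma_n\to\infty$, then $T_n/\sigma_n\xrightarrow{\mathcal L}N(0,1)$ if and only if the $T_n^2/\sigma_n^2$ are uniformly integrable. In that case $L$ is slowly varying.

**R3** (Deligiannidis and Utev (2013), Theorem 1.1). For a centered weakly stationary sequence and a positive slowly varying function $L_1$, one has $\sigma_n^2\sim nL_1(n)$ if and only if $F[-\lambda,\lambda]\sim\pi^{-1}\lambda L_1(1/\lambda)$ as $\lambda\downarrow0$.

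By R1 and truncation, two sequences of variables with uniformly integrable squares are asymptotically uncorrelated if they depend on blocks whose distance tends to infinity. In particular, under A1 the covariances tend to zero. The spectral measure $F$ of a sequence satisfying A1 therefore has no atoms, and approximation by trigonometric polynomials gives

$$\int e^{it\lambda}\theta(\lambda)\,dF(\lambda)\to0\quad\text{as }|t|\to\infty,\qquad\theta\in L^1(F). \tag{13}$$

We also use the following elementary fact.

**(U)** A sequence in $L^2$ has uniformly integrable squares if, for every $\delta>0$, it is eventually within $\delta$ in $L^2$ of a sequence with uniformly integrable squares.

### PROOF OF PROPOSITION 1.

The first and last paragraphs of this proof are classical coboundary arguments; see Bradley (2007), Chapter 8.

Let $\xi$ be a centered, square integrable, strictly stationary sequence with $\int\lambda^{-2}dF_\xi<\infty$. As $z\uparrow1$, both $(1-ze^{-i\lambda})^{-1}$ and $-e^{i\lambda}(1-ze^{i\lambda})^{-1}$ tend to $(1-e^{-i\lambda})^{-1}$. The convergence holds in $L^2(F_\xi)$, since $|1-ze^{i\lambda}|^2\ge z|1-e^{i\lambda}|^2$. Hence

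$$\xi'_t=\lim_{z\uparrow1}\sum_{k\ge0}z^k\xi_{t-k}=-\lim_{z\uparrow1}\sum_{k\ge0}z^k\xi_{t+1+k}$$

exists in $L^2$. This sequence is centered and strictly stationary, satisfies $\Delta\xi'=\xi$, and has spectral measure $|1-e^{i\lambda}|^{-2}dF_\xi$. By iteration, if $\int\lambda^{-2k}dF_\varepsilon<\infty$, we obtain a sequence $\varepsilon^{[k]}$ with $\Delta^k\varepsilon^{[k]}=\varepsilon$. The variable $\varepsilon_t^{[k]}$ is measurable with respect to both $\sigma(\varepsilon_s,s\le t)$ and $\sigma(\varepsilon_s,s\ge t+k)$.

We show that the iteration stops. Suppose that $\xi=\varepsilon^{[2k]}$ exists, with $k\ge1$ and $\alpha(k)<2/9$. Every event $A\in\sigma(\xi_0,\dots,\xi_k)$ belongs to both $\sigma(\varepsilon_s,s\le k)$ and $\sigma(\varepsilon_s,s\ge2k)$. Thus

$$P(A)(1-P(A))\le\alpha(k),$$

and $P(A)\notin[1/3,2/3]$. If all atoms of the law of $(\xi_0,\dots,\xi_k)$ had mass below $1/3$, the space could be split into finitely many sets of mass below $1/3$, and some union of them would have mass in $[1/3,2/3]$. So there is an atom of mass above $2/3$. By the displayed inequality, its mass is at least $1-\frac32\alpha(k)$.

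By stationarity, each coordinate of this atom is the unique value that $\xi_0$ takes with probability above $1/2$. The same holds for $(\xi_k,\dots,\xi_{2k})$. With probability at least $1-3\alpha(k)$, therefore, $\xi_0=\dots=\xi_{2k}$, and then $\varepsilon_{2k}=\Delta^{2k}\xi_{2k}=0$. So $P(\varepsilon_0\ne0)\le3\alpha(k)$, which is impossible for large $k$. Hence $d<\infty$.

Put $\eta=\varepsilon^{[d]}$. Its mixing coefficients are at most $\alpha(k+d)$, and $\int\lambda^{-2}dF=\infty$ because $d$ is maximal. By (13), for every $\delta>0$,

$$\sigma_n^2\ge\int_{|\lambda|\ge\delta}\frac{1-\cos n\lambda}{1-\cos\lambda}\,dF\longrightarrow\int_{|\lambda|\ge\delta}\frac{dF}{1-\cos\lambda}.$$

Letting $\delta\downarrow0$ gives $\sigma_n\to\infty$. $\square$

### PROOF OF PROPOSITION 2.

We first set up notation that will also serve in the remaining proofs.

*Weighted sums.* For $g\in\mathcal V_0$ and real $N\ge1$, let

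$$A_N(g)=\frac1N\sum_tg(t/N)\eta_t,\qquad D_Ng(u)=\frac1N\sum_tg(t/N)e^{iut/N},\qquad\hat g(u)=\int g(y)e^{iuy}dy,$$

and $\nabla_Ng(y)=N(g(y)-g(y+1/N))$. If $g\in\mathcal V_k$ and $\Upsilon_k$ is a sum of $k$ independent uniform variables on $[0,1]$, then

$$\nabla_N^kg(y)=(-1)^kE\,g^{(k)}(y+\Upsilon_k/N). \tag{14}$$

Also $D_N\nabla_Ng(u)=N(1-e^{-iu/N})D_Ng(u)$. Applying this identity $k+1$ times and using (14) gives

$$|D_Ng(u)|\le TV(g^{(k)})\Big(\frac{\pi}{2|u|}\Big)^{k+1},\qquad0<|u|\le\pi N, \tag{15}$$

where $TV$ denotes total variation.

For functions in $\mathcal V_0$, write $g_n\rightsquigarrow g$ if they vanish outside a fixed compact set, have uniformly bounded variation, and $g_n\to g$ in $L^1$. In that case, as $N\to\infty$ with $n$, the functions $D_Ng_n$ and their first derivatives are uniformly bounded. By the usual error bound for Riemann sums, they converge locally uniformly to $\hat g$ and $\hat g'$.

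*Representation of the estimator.* Let $\Gamma$ be the inverse of the design distribution function, and put

$$t_n=\Big\lfloor1+(n-1)\int_0^xf\Big\rfloor,\qquad\psi_n(y)=\frac1h\Big[\Gamma\Big(\frac{t_n-1+Ny}{n-1}\Big)-x\Big].$$

Then $z_{t_n+t}=\psi_n(t/N)$. If $f\in C^k$, the increasing functions $\psi_n$ tend to the identity in $C^{k+1}$ on compact sets. By stationarity we may move the time origin of the errors to $t_n$.

Consider more generally the bandwidth $sh$ and the point $x+ush$, where $u$ is fixed and $s=s_n\to1$ is nonrandom. The role of $\psi_n$ is then played by $\chi_n=\psi_n/s-u$. Let $S_{n,s,u}$ be the corresponding matrix in (3), with the same factor $1/N$. It is a Riemann sum converging to $S$. By (4) and summation by parts,

$$H_{sh}\big(\hat\beta_{sh}-E\hat\beta_{sh}\big)(x+ush)=S_{n,s,u}^{-1}N^{-d}A_N(\vec g_{n,s,u}),\qquad\vec g_{n,s,u}=\nabla_N^d(\vec K\circ\chi_n), \tag{16}$$

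where $\vec K\circ\chi_n$ is extended by zero.

By the chain rule, $(\vec K\circ\chi_n)^{(d)}$ is $(\vec K^{(d)}\circ\chi_n)(\chi_n')^d$ plus terms $\vec K^{(l)}\circ\chi_n$, $l<d$, multiplied by functions tending to zero in $C^1$. Composition with an increasing map does not increase variation, and $\vec K^{(d)}$ is continuous almost everywhere. Together with (14), this gives, componentwise,

$$\vec g_{n,s,u}\rightsquigarrow(-1)^d\vec K^{(d)}(\cdot-u). \tag{17}$$

*Rescaled spectral measures.* We rescale $F$ as in Deligiannidis and Utev (2013). For $r\in\{0,1\}$ and $M>0$, let

$$G_r(\lambda)=\int_{[-\lambda,\lambda]}y^{2r}dF(y),\qquad b_M^2=M^{2r}G_r(1/M).$$

These quantities are positive, since $F\{0\}=0$ and $\int\lambda^{-2}dF=\infty$. Let $\nu_M$ be the symmetric measure on $[-\pi M,\pi M]$ with $\nu_M[-u,u]=G_r(u/M)/G_r(1/M)$. The dependence of $b_M$ and $\nu_M$ on $r$ is left implicit.

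To a finite sum $X=\sum c_t\eta_t$ we attach its *transform* $\tilde X(u)=\sum c_te^{iut/M}$. Then

$$\frac{E(X_1X_2)}{b_M^2}=\int\tilde X_1(u)\overline{\tilde X_2(u)}\,u^{-2r}\,d\nu_M(u). \tag{18}$$

A sequence $M_l\to\infty$ is called *$(r,\rho)$-tame* if $\nu_{M_l}[-u,u]\le Cu^\rho$ for all $l$ and all $u\ge1$. Such a sequence has a subsequence along which $\nu_{M_l}$ converges vaguely to a measure $\nu$ obeying the same bound. Summing the tails over dyadic intervals gives the following principle.

**(T)** Let $M_l$ be $(r,\rho)$-tame, and let $|\theta_l(u)|\le C(1+|u|)^{-\rho'}$ for $|u|\le\pi M_l$, where $\rho'>\rho$. Then $\int\theta_l\,d\nu_{M_l}$ is bounded. If also $\nu_{M_l}\to\nu$ vaguely and $\theta_l$ converges locally uniformly to a continuous $\theta$, the integrals tend to $\int\theta\,d\nu$.

*The three assertions.* If $\Pi$ is a polynomial and $(\Pi K)^{(d)}=0$ almost everywhere, then $\Pi K=0$ almost everywhere, because it has compact support. Since $S$ is nonsingular, $K$ is not null, so $\Pi=0$. Hence $\Sigma_d$ is positive definite.

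The estimator reproduces polynomials of degree $p$. On the window, the Taylor remainder of $m(x_t)$ is $m^{(p+1)}(x)(hz_t)^{p+1}/(p+1)!+o(h^{p+1})$, uniformly in $t$. Inserting it in (3) gives (6). In the same way, the scaled bias at $x+ush$ with bandwidth $sh$ is $(sh)^{p+1}B(x)+o(h^{p+1})$ whenever $s\to1$.

Now let $L$ be slowly varying and take $r=0$. By R3, $b_M^2\sim L(M)/(\pi M)$ and $\nu_M\to du/2$ vaguely. The function $M^{3/2}G_0(1/M)$ is bounded on bounded sets and regularly varying with positive index. It is therefore asymptotic to its running supremum, so every sequence tending to infinity is $(0,3/2)$-tame. By (15), (18), (T) and Plancherel's formula,

$$\frac N{L(N)}E\big[A_N(g_n)A_N(g^*_n)\big]\longrightarrow\int gg^*\qquad\text{if }g_n\rightsquigarrow g,\ g_n^*\rightsquigarrow g^*,\ N\to\infty. \tag{19}$$

Relation (7) follows from (16), (17) and (19). $\square$

### PROOF OF THEOREM 1: THE DIRECT IMPLICATIONS.

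Assume (c). By R2, $L$ is slowly varying, so (19) holds. We claim that

$$\sqrt{N/L(N)}\,A_N(g_n)\xrightarrow{\mathcal L}N\Big(0,\int g^2\Big)\qquad\text{if }g_n\rightsquigarrow g. \tag{20}$$

If $g_n=g$ is the indicator of an interval, this follows from (c), stationarity and slow variation. By R1 it extends to linear combinations of indicators of pairwise disjoint compact intervals. Such step functions $\varphi$ are dense in $L^2(\mathbb R)$, and (19) applied to $g_n-\varphi$ gives (20) in general.

Now (16), (17) and the Cramér–Wold device yield (d). By Proposition 2, (d) implies (a). Finally, convergence in law together with convergence of second moments implies uniform integrability of the squares, so (a) implies (b). $\square$

### PROOF OF THEOREM 1: THE CONVERSE.

Assume A1–A4 and (b). Put

$$g_n=\vec a^\top S_n^{-1}\vec g_{n,1,0},\qquad X_n=A_{N_n}(g_n).$$

By (16), the variables $X_n^2/EX_n^2$ are uniformly integrable. By (17), $g_n\rightsquigarrow g=(-1)^d\vec a^\top S^{-1}\vec K^{(d)}$, and $\int g^2=\vec a^\top\Sigma_d\vec a>0$. As $g$ has compact support, there is a least integer $q\ge0$ with $\int y^qg(y)dy\ne0$. Moreover,

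$$D_{N_n}g_n(0)=0\qquad\text{if }q\ge1. \tag{21}$$

For $d\ge1$, this holds because the sum telescopes. For $d=0$, both $D_{N_n}g_n(0)$ and $\int g$ equal the first coordinate of $\vec a$.

Call a pair $(r,\rho)$ *admissible* if $r\le\min(q,1)$, $2r+1<\rho<2r+3$, the function $M^\rho G_r(1/M)$ is unbounded, and

$$\|X_{n_l}\|_2=O(b_{M_l})\quad\text{whenever }M_l\text{ is }(r,\rho)\text{-tame and }N_{n_l}\asymp M_l. \tag{22}$$

We first find an admissible pair. We then show that admissibility leaves only a few possible limits for $\nu_M$, and finally that only $du/2$ occurs when $r=0$.

**LEMMA 1.** Some pair $(0,\rho)$ is admissible.

*Proof.* Under A4(ii), choose $\rho\in(1,2)$ with $2-\rho<2\gamma$. If $G_0(\lambda)\le C\lambda^\rho$, then

$$\sigma_n^2\le\int\min(n^2,\pi^2\lambda^{-2})\,dF=O(n^{2-\rho}),$$

which contradicts A4(ii). So $M^\rho G_0(1/M)$ is unbounded. Relation (22) follows from (15) with $k=0$, (18) and (T).

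Under A4(i), take $\rho=5/2$. Unboundedness follows from $\int\lambda^{-2}dF=\infty$. Suppose that (22) fails. Pass to a subsequence, drop the index $l$, and put $\tau_n=N\|X_n\|_2$, so that $Nb_M=o(\tau_n)$. By (15) with $k=1$, (18) and (T), functions $\varphi_n\in\mathcal V_1$ with a common compact support and bounded $TV(\varphi_n')$ satisfy

$$\Big\|\sum_t\varphi_n(t/N)\eta_t\Big\|_2=O(Nb_M)=o(\tau_n). \tag{23}$$

We have $g_n=\nabla_N^dw_n$ with $w_n=\vec a^\top S_n^{-1}\vec K\circ\psi_n$. The function $w_n^{(d)}$ is piecewise $C^2$, with uniform bounds on its pieces. Its knots $y_{n,i}$ tend to the distinct knots $y_i$ of $K$. Let $c_{n,i}$ be its jumps, and let $c_n=\max_i|c_{n,i}|$, which is bounded. Put $\zeta(y)=(1-y)1_{[0,1]}(y)$. Away from the knots,

$$w_n^{(d)}=\sum_ic_{n,i}\,\zeta(\cdot-y_{n,i})+\varphi_n,$$

where $\varphi_n$ is as in (23). The same is true of its average in (14).

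Shifting $\zeta$ by at most $(d+1)/N$ changes its values on a grid of step $1/N$ by a sequence of bounded $\ell^1$ norm. When $d=0$, the values at the knots themselves contribute $O(c_n)$, by one-sided continuity. With $t_{n,i}=\lfloor Ny_{n,i}\rfloor$ and $Z(t)=\sum_{k\ge0}\zeta(k/N)\eta_{t+k}$, we obtain

$$\Big\|(-1)^dNX_n-\sum_ic_{n,i}Z(t_{n,i})\Big\|_2\le Cc_n+o(\tau_n). \tag{24}$$

In particular, $c_n>0$ eventually.

Summation by parts shows that $\sum_{k\ge0}\zeta(k/N)e^{ik\lambda}\to(1-e^{i\lambda})^{-1}$ uniformly on $\delta\le|\lambda|\le\pi$. The distances between the $t_{n,i}$ tend to infinity, so (13) removes the cross terms on this set. Hence

$$\liminf c_n^{-2}\Big\|\sum_ic_{n,i}Z(t_{n,i})\Big\|_2^2\ge\int_{|\lambda|\ge\delta}|1-e^{i\lambda}|^{-2}dF.$$

The right side tends to infinity as $\delta\downarrow0$. In view of (24), $\vartheta_n=c_n/\tau_n\to0$.

Choose integers $\ell_n\to\infty$ with $\ell_n\vartheta_n\to0$, and put

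$$V=-\vartheta_n\sum_{k\ge1}\zeta(k/N)\eta_{-k},\qquad V'=\vartheta_n\sum_{k\ge\ell_n}\zeta(k/N)\eta_k.$$

Then $V'-\vartheta_nZ(0)\to0$ in $L^2$. By (23), applied to $(1-|y|)_+$, also $V'-V\to0$ in $L^2$. If $e_n$ is a median of $V$, strong mixing gives, for $\delta>0$,

$$\tfrac12P(V'>e_n+\delta)\le P(V\le e_n,\ V'>e_n+\delta)+\alpha(\ell_n)\longrightarrow0.$$

The lower tail is treated in the same way. Hence $\vartheta_nZ(0)-e_n\to0$ in probability.

By stationarity and (24), $X_n/\|X_n\|_2$ differs from a sequence of constants by a term tending to zero in probability. The constants are bounded, by tightness. Uniform integrability of the squares then forces the variance of $X_n/\|X_n\|_2$ to tend to zero. That variance equals one, so (22) holds. $\square$

**LEMMA 2.** Let $(r,\rho)$ be admissible. Every sequence $M\to\infty$ has a subsequence with the following two properties.

(i) For every $\varphi\in C_c^\infty(\mathbb R)$, the variables $A_M(\nabla_M^q\varphi)/b_M$ have uniformly integrable squares.

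(ii) Locally uniformly in $u>0$,

$$\frac{G_r(u/M)}{G_r(1/M)}\longrightarrow R(u)=\omega_0+\omega_1u+\omega_3u^3, \tag{25}$$

where the $\omega_i$ are nonnegative and add up to one. If $r=0$ then $\omega_3=0$, and if $r=q$ then $\omega_0=0$.

*Proof.* Steps 1 and 2 treat tame sequences, and Step 3 shows that all sequences are tame. The averaging of translates in Step 1 is the device behind Wiener's Tauberian theorem. The choice of scales in Step 3 is a version of the method of Pólya peaks.

*Step 1.* Let $M=M_l$ be tame, and pass to a subsequence with $\nu_M\to\nu$ vaguely. By A2, $\Lambda=\sup_nN_{n+1}/N_n$ is finite. For each integer $k\ge1$, let $n(l,k)$ be the first $n$ with $N_n\ge M_l/k$. After a diagonal extraction, $N_{n(l,k)}/M_l\to s_k\in[1/k,\Lambda/k]$ for every $k$.

Fix $k$ and write $n=n(l,k)$. By (22), the variables $X_n/b_M$ have uniformly integrable squares. Let $X_{n,t}$ be $X_n$ computed from the sequence $\eta$ shifted by $t$, and put

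$$\bar X_l=\frac1M\sum_t\varphi(t/M)X_{n,t}.$$

By the Cauchy–Schwarz inequality, $\bar X_l^2$ is at most a constant times a convex combination of the $X_{n,t}^2$. Each of these has the law of $X_n^2$. Hence $\bar X_l/b_M$ has uniformly integrable squares.

The transforms of $\bar X_l$ and $A_M(\nabla_M^q\varphi)$ are, respectively,

$$D_M\varphi(u)\,D_{N_n}g_n(uN_n/M)\qquad\text{and}\qquad\big(M(1-e^{-iu/M})\big)^qD_M\varphi(u).$$

Write $\hat g(u)=(iu)^q\theta(u)$. The function $\theta$ is bounded and continuous, and $\theta(0)=\int y^qg(y)dy/q!$ is real and nonzero.

After division by $u^r$, both transforms converge locally uniformly. For $r=1$, this uses (21) and the convergence of the derivative of $D_{N_n}g_n$. By (15) applied to $\varphi$, both quotients decay faster than any power on $|u|\le\pi M$, uniformly in $l$. Thus (18) and (T) give

$$\lim_l\frac{\|s_k^{-q}\bar X_l-\theta(0)A_M(\nabla_M^q\varphi)\|_2^2}{b_M^2}=\int|\hat\varphi(u)|^2u^{2q-2r}|\theta(s_ku)-\theta(0)|^2d\nu(u).$$

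The right side tends to zero as $k\to\infty$, by dominated convergence. Property (i) follows from (U).

*Step 2.* Let $\varphi,\varphi_1\in C_c^\infty$ be supported in disjoint compact intervals. The corresponding variables in (i) depend on blocks whose distance tends to infinity, so their covariance tends to zero. By (18) and (T),

$$\int\hat\varphi(u)\overline{\hat\varphi_1(u)}\,u^{2q-2r}d\nu(u)=0.$$

Let $\varphi$ be supported in $(0,\infty)$ or in $(-\infty,0)$, and let $\varphi_1$ run through an approximate identity at zero. We get $\int\hat\varphi(u)u^{2q-2r}d\nu=0$. The Fourier transform of the tempered measure $u^{2q-2r}d\nu$ is therefore supported at the origin. Consequently this measure has a polynomial density.

Away from zero, $\nu$ thus has a density that is a polynomial divided by $u^{2q-2r}$. Since $\nu$ is locally finite, this density is itself a polynomial. It is even and nonnegative. By tameness its degree is at most $\rho-1<2r+2$, hence at most $2r\le2$, and so its coefficients are nonnegative. In addition, $\nu$ may have an atom at zero, but only if $q>r$.

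As $\nu$ has no other atoms, $\nu_M[-u,u]\to\nu[-u,u]$ for all $u>0$. The convergence is locally uniform by monotonicity, and $\nu[-1,1]=1$. This proves (ii).

*Step 3.* Put $\Theta(M)=M^\rho G_r(1/M)$ and $\Theta^*(M)=\sup_{0<M'\le M}\Theta(M')<\infty$. A sequence is tame exactly when $\Theta^*/\Theta$ is bounded along it. Call $M$ *good* if $\Theta^*(M)\le2\Theta(M)$. Since $\Theta$ is unbounded, there are arbitrarily large good numbers.

Define $s_0>1$ by $s_0^{\rho-2r-1}=2$. By Steps 1 and 2, any sequence of good numbers tending to infinity has a subsequence along which

$$\Theta(sM)/\Theta(M)\longrightarrow s^\rho R(1/s)\qquad\text{uniformly on }[1,s_0].$$

The limit is increasing in $s$, and it is at least $2$ at $s_0$. Since

$$\Theta^*(s_0M)\le\max\Big(2\Theta(M),\ \sup_{1\le s\le s_0}\Theta(sM)\Big),$$

we have $\Theta^*(s_0M)/\Theta(s_0M)\to1$ along that subsequence. It follows that $s_0M$ is good whenever $M$ is good and large enough.

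There is thus an $M_0$ such that all the numbers $M_0s_0^k$, $k\ge0$, are good. Every $M\ge M_0$ has a good $M'\in[M,s_0M]$. By the monotonicity of $G_r$,

$$\Theta^*(M)\le2\Theta(M')\le2s_0^\rho\,\Theta(M).$$

Every sequence tending to infinity is therefore tame. $\square$

**LEMMA 3.** The function $G_0$ is regularly varying at zero with index one.

*Proof.* If $q=0$, Lemmas 1 and 2 give $R(u)=u$ for every subsequential limit, and we are done.

Let $q\ge1$. The same lemmas give $\liminf_{\lambda\downarrow0}G_0(\lambda/2)/G_0(\lambda)\ge1/2$, so $\lambda^{-3/2}G_0(\lambda)$ is unbounded. Since $F\{0\}=0$,

$$G_0(\lambda)\le\sum_{k\ge0}(2^{-k-1}\lambda)^{-2}G_1(2^{-k}\lambda).$$

Hence $\lambda^{-7/2}G_1(\lambda)$ is unbounded too. By (15) and (21), $|D_{N_n}g_n(u)/u|^2\le C(1+|u|)^{-4}$ for $|u|\le\pi N_n$. So (18) and (T) give (22) for the pair $(1,7/2)$, which is therefore admissible.

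Put $\kappa(M)=G_1(1/(2M))/G_1(1/M)$. By (25), every limit point $(y,y')$ of $(\kappa(M),\kappa(2M))$ has the form $(E\xi,E\xi^2/E\xi)$. Here $\xi$ takes the values $1,\frac12,\frac18$ with probabilities $\omega_0,\omega_1,\omega_3$. Since $Var\,\xi\ge0$ and $(\xi-\frac18)(\xi-\frac12)\ge0$,

$$y\ge\tfrac18,\qquad y'\ge y,\qquad y'-y\ge\frac{(y-\frac18)(\frac12-y)}{y}.$$

Fix $\delta\in(0,1/8)$. For all large $M$, these inequalities imply

$$\kappa(2M)\ge\kappa(M)+\frac\delta8\quad\text{if }\tfrac18+\delta\le\kappa(M)\le\tfrac25,\qquad\qquad\kappa(2M)\ge\tfrac13\quad\text{if }\kappa(M)>\tfrac25.$$

If $\kappa(M)\ge\frac18+\delta$ for one such $M$, then $\kappa(2^kM)\ge\frac13$ for all large $k$. Then $3^kG_1(2^{-k}/M)$ is bounded away from zero, which contradicts $G_1(\lambda)\le\lambda^2E\eta_0^2$.

Hence $\kappa(M)\to\frac18$, and $\omega_3=1$ in every limit. So $G_1$ is regularly varying with index three. Integration by parts and Karamata's theorem give

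$$G_0(\lambda)=\lambda^{-2}G_1(\lambda)+2\int_0^\lambda y^{-3}G_1(y)\,dy\sim3\lambda^{-2}G_1(\lambda).\qquad\square$$

We can now complete the proof of the theorem. By Lemma 3 and R3, $L$ is slowly varying, so (19) is available. Take any sequence of integers $M\to\infty$. Extract the subsequence given by Lemma 2 with $r=0$, for which $b_M^2\sim L(M)/(\pi M)$. Since $T_M/\sigma_M=\sqrt{M/L(M)}\,A_M(1_{(0,1]})$, relation (19) gives

$$\Big\|\frac{T_M}{\sigma_M}-\sqrt{\frac M{L(M)}}\,A_M(\nabla_M^q\varphi)\Big\|_2\longrightarrow\big\|1_{(0,1]}-(-1)^q\varphi^{(q)}\big\|_{L^2(\mathbb R)}.$$

The functions $\varphi^{(q)}$, $\varphi\in C_c^\infty$, are dense in $L^2(\mathbb R)$, because a function orthogonal to all of them is a polynomial and hence zero. By Lemma 2(i) and (U), the $T_M^2/\sigma_M^2$ are uniformly integrable along the subsequence.

Every sequence of indices thus has a subsequence along which uniform integrability holds, so it holds for the whole sequence. Statement (c) follows from R2. $\square$

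### PROOF OF THEOREM 2.

For $\hat h=h_n$, the result follows from (16), (17), (20), the bias expansion and the Cramér–Wold device. The common sign $(-1)^d$ does not affect the limit law.

For random $\hat h$, choose $\delta_n\to0$ with $P(|\hat h/h_n-1|>\delta_n)\to0$. The convergence of $S_{n,s,u}$ and the bias expansion hold for every nonrandom sequence $s\to1$, and hence uniformly in $|s-1|\le\delta_n$. It remains to show, for fixed $u$, that

$$\sup_{|s-1|\le\delta_n}\sqrt{N/L(N)}\,\big|A_N(\vec g_{n,s,u}-\vec g_{n,1,u})\big|\longrightarrow0\quad\text{in probability}. \tag{26}$$

Extend $T_t$ to all integers by $T_0=0$ and $\Delta T_t=\eta_t$. Let $w$ be Lipschitz and supported in a fixed compact set. Summation by parts and the Cauchy–Schwarz inequality give

$$\sqrt{N/L(N)}\,|A_N(w)|\le\|w'\|_{L^2}\Big(\frac1{N^2L(N)}\sum_{|t|\le CN}T_t^2\Big)^{1/2}.$$

The last factor does not depend on $w$. Its square has bounded expectation, because $\sigma_n^2$ is regularly varying with index one.

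If $s\to1$, then $(\vec K\circ\chi_n)^{(d+1)}\to\vec K^{(d+1)}(\cdot-u)$ in $L^2$. To see this, apply the chain rule and approximate $\vec K^{(d+1)}$ in $L^2$ by continuous compactly supported functions. Composition with $\chi_n$ is uniformly bounded in $L^2$ on functions with a fixed compact support, since $\chi_n'\to1$ locally uniformly. By (14), it follows that

$$\sup_{|s-1|\le\delta_n}\|\vec g_{n,s,u}^{\,\prime}-\vec g_{n,1,u}^{\,\prime}\|_{L^2}\longrightarrow0.$$

This proves (26). $\square$

### PROOF OF COROLLARY 3.

Apply Theorem 2 at $u=0$ and at the points $u=2(i(p+3)+l)$. These are distinct even integers, so the supports of the functions $\vec K^{(d)}(\cdot-u)$ overlap only in null sets. The limits are therefore independent $N_{p+1}(0,\Sigma_d)$ vectors.

By Taylor's formula, $\hat h^jm^{(j)}(x+u\hat h)$ is a polynomial in $u$ of degree at most $p+1$, up to a term $o_P(h_n^{p+1})=o_P(v_n)$. The difference of order $p+2$ in $R_i$ removes this polynomial and the constant bias term. The squares of its normalized coefficients add up to one.

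After multiplication by $\hat h^j/v_n$, the numerator of (12) and $R_1,\dots,R_J$ thus converge jointly to independent centered normal variables with the common positive variance $(j!)^2(\Sigma_d)_{jj}$. The continuous mapping theorem gives (12). If $h_n^{p+1}=o(v_n)$, the bias term is negligible on this scale. $\square$
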